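# Low Rank Matrix Recovery from Few Off-the-Grid Sources without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Seismic data are close to low rank when organized by midpoint and offset, and a survey observes them along parallel lines, one for each source. Standard matrix completion theory asks instead for independently sampled entries and incoherent singular vectors. We show that in the seismic geometry neither is needed. An exponential filter, applied to each shot record, preserves rank and turns an arbitrary low rank matrix into a nearly multiband one. As a result, $O(r\log^4 n)$ jittered sources allow every $n\times n$ matrix of rank $r$ to be recovered in polynomial time, with error proportional to the noise. For a repeated source pattern, the constant depends only on the rank and the fraction of sources kept. With as many independent random sources, nuclear norm minimization on the filtered data recovers any fixed matrix, however coherent. We also determine, up to a logarithm in the exponent, the worst-case noise amplification of the reduction from low rank to sparse recovery, whose stability Forbes and Shpilka left open. Finally, we prove that aliasing of $r$ plane waves is the only obstruction to stable sampling at rank $r$.

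**Index Terms**

Matrix completion, nuclear norm relaxation, coherence, jittered sampling, aliasing, multiband signals, seismic trace interpolation.

## I. Introduction

Matrix completion asks for a matrix $X\in\mathbb C^{n\times n}$ of rank $r$, given a few noisy samples $b=\mathcal A(X)+d$ with $\|d\|_2\le\eta$. The usual estimate solves

$$\min_W\|W\|_*\quad\text{subject to}\quad\|\mathcal A(W)-b\|_2\le\eta.\tag{1}$$

For independently sampled entries, the required number of samples is governed by the coherence $\mu$ of the singular vectors [3], [4], [18], and $O(\mu nr\log n)$ are now known to suffice [7]. Coherence cannot be dropped, as a matrix with one nonzero entry shows. Without it, one can still complete most rows and columns [10].

López, Kumar, Yılmaz and Herrmann [13] extended (1) to samples at known positions off the grid, and applied it to seismic surveys with missing sources. Their error bound assumes a rank restricted isometry, and they leave guarantees for completion open. They also find that perturbing the grid can improve recovery, and suggest aliasing as the reason. Off-the-grid guarantees were later proved for sparse vectors [14]. In the seismic application the samples are far from independent, because each source contributes a whole line of them.

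The work closest to ours is algebraic. Roth [16] and Forbes and Shpilka [11] showed that measurements which determine $2r$-sparse vectors, applied to each antidiagonal of a matrix, determine all matrices of rank $r$. Forbes and Shpilka gave an efficient decoder based on row reduction. It requires exact data, and they name stability to noise as an important open question [11, Section 1.5]. We will see that a seismic survey is a measurement scheme of exactly this kind.

### A. Missing Sources

We write $\mathbf e(x)=e^{2\pi ix}$ and $a(x)=(\mathbf e(kx))_{k=0}^{n-1}$, with $n\ge2$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $C,c$ denote positive absolute constants. The orthogonal projections onto the column spaces of $X$ and $X^*$ are $P_U$ and $P_V$, and $\Pi_A$ is the projection onto a set $A$ of coordinates.

To a matrix $X$ we associate the periodic wavefield

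$$\mathbf X(x,y)=a(x)^TXa(y)=\sum_{k,\ell=0}^{n-1}X(k,\ell)\,\mathbf e(kx+\ell y),$$

where $x$ is the midpoint and $y$ the half offset. The structured data matrix $(\mathbf X(k/n,\ell/n))_{k,\ell}$ is $nX$ multiplied on both sides by unitary matrices. Recovering it is therefore the same as recovering $X$. Up to a known modulation, $\mathbf X$ is its trigonometric interpolant, as in [13].

A source at $s$ reveals the line $x-y=s$. Its *shot record* $y\mapsto\mathbf X(y+s,y)$ has frequencies $0,\dots,2n-2$, and we assume that it is measured by $2n-1$ equispaced receivers. Let $X_t\in\mathbb C^n$ be the $t$-th antidiagonal, $X_t(k)=X(k,t-k)$, padded with zeros. The $t$-th Fourier coefficient of the shot record is $a(s)^TX_t$. Hence sources $s_1,\dots,s_m$ define the measurement map

$$\mathcal A(X)=(\Phi_tX_t)_{t=0}^{2n-2},\tag{2}$$

where every $\Phi_t$ is the *source matrix* $\Phi=m^{-1/2}(\mathbf e(ks_j))_{j,k}$. Equivalently,

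$$\|\mathcal A(X)\|_2^2=\frac1m\sum_{j=1}^m\int_0^1|\mathbf X(y+s_j,y)|^2dy.$$

Independent random sources are called *$n$-balanced* if $\sum_j\mathbb E\,\mathbf e(ks_j)=0$ for $0<|k|<n$. One example is jittered sampling [6], with one uniform source in each of $m$ equal cells. Another is $s_j=(k_j+\Delta_j)/n$, with $k_j$ uniform on the grid and independent deviations $\Delta_j$ of any distribution.

### B. Contributions

Let $M=\operatorname{diag}(0,1,\dots,n-1)$. For real $\tau$, define the filtered matrix and the filtered data by

$$X^\tau=e^{\tau M}Xe^{\tau M},\qquad b^\tau=(e^{\tau t}b_t)_t.$$

The filter preserves rank, and $\mathcal A(X^\tau)=\mathcal A(X)^\tau$. It can therefore be applied without knowing $X$. For $\tau\ge0$ it multiplies $\|X\|_F$ and $\|b\|_2$ by factors between $1$ and $e^{2n\tau}$.

Our first result holds for arbitrary matrices $\Phi_t$ in (2). Divide $\{0,\dots,n-1\}$ into $B=\lceil n/w\rceil$ consecutive *blocks* of length $w$, the last possibly shorter. A vector is *$q$-band* if it is supported on at most $q$ blocks.

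*Definition 1:* Matrices $\Phi_t$ with $\|\Phi_t\|\le1$ and decoders $\mathcal R_t$ form a *$(q,w,K)$-scheme*, where $K\ge1$, if

$$\|\mathcal R_t(\Phi_tz+d)-z\|_2\le K\|d\|_2$$

for all $t$, all $q$-band $z$ and all $d$.

**Theorem I.1.** *Let $\mathcal A$ be given by an $(18r,w,K)$-scheme. For every $X$ of rank at most $r$, every $\eta>0$ and every $b$ with $\|b-\mathcal A(X)\|_2\le\eta$, the algorithm of Section II-A returns a matrix $X^\sharp$ with*

$$\|X^\sharp-X\|_F\le(2rBK)^{CB^2}\eta.\tag{3}$$

*It uses $O(B\log(2+\|b\|_2/\eta))$ singular value decompositions, and as many calls to each decoder.*

The bound involves neither the coherence nor the condition number of $X$, and it involves $n$ only through $B$. Any stable method for $q$-sparse vectors with $18r\le q\le n$ gives a scheme with $B\le Crn/q$. The exponent $B^2$ cannot be lowered (Theorem III.1). Together these statements answer the stability question of [11], with sparsity $18r$ in place of $2r$. If $X$ is only close to rank $r$, the Frobenius error of its best rank $r$ approximation is added to $\eta$.

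Our second result concerns the convex program. Define the coherence

$$\nu(X)=\max\Big\{\sup_x\|a(x)^TP_U\|_2^2,\ \sup_y\|P_Va(y)\|_2^2\Big\}.$$

It lies between the rank and $n$, and plays the role of $\mu r$.

**Theorem I.2.** *Let $X$ have rank $r\ge1$, let the $m$ sources be i.i.d. and $n$-balanced, and let $\|b-\mathcal A(X)\|_2\le\eta$. Fix $\tau\ge0$ and let $W$ be any solution of*

$$\min_W\|W\|_*\quad\text{subject to}\quad\|\mathcal A(W)-b^\tau\|_2\le e^{2n\tau}\eta.\tag{4}$$

*(a) If $m\ge C_0\,\nu(X^\tau)\log^4n$, where $C_0$ is an absolute constant, then with probability at least $1-1/n$,*

$$\|W^{-\tau}-X\|_F\le Cn^2e^{2n\tau}\eta.$$

*(b) If $m\ge2C_0r\log^4n$ then, whatever $X$ is, the hypothesis of (a) holds for all $\tau$ outside a set of Lebesgue measure at most $Cn(r\log^4n/m)^2$.*

With $\tau=0$, part (a) is a completion guarantee for the periodic form of the missing-source program in [13]. Part (b) removes incoherence. A parameter $\tau$ drawn at random from a long enough interval works with probability as close to $1-1/n$ as desired, and recovery is exact when $\eta=0$.

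The number of sources is optimal up to logarithms, since a parameter count shows that at least $r/2$ are needed. There is no conflict with the example of a single nonzero entry, because shot records pass between the points of the $n\times n$ grid.

## II. Off-the-Grid Recovery from Few Sources

### A. Filter Operator

The following lemmas describe what the filter does to an arbitrary low rank matrix.

**Lemma II.1.** *Let $0<\epsilon<1$, $\Lambda=\log(rB/\epsilon^2)$ and $\tau_j=2\Lambda j/w$. For every $X$ of rank at most $r$ there are an index $0\le j<B$ and sets $A,A'$, each a union of at most $6r$ blocks, such that the projections belonging to $X^{\tau_j}$ satisfy*

$$\|\Pi_{A^c}P_U\|\le\epsilon,\qquad\|P_V\Pi_{A'^c}\|\le\epsilon.$$

**Lemma II.2.** *If $X$ has rank $r\ge1$ and $\nu\ge2r$, then $\{\tau\in\mathbb R:\nu(X^\tau)>\nu\}$ has measure at most $64\pi^2nr^2/\nu^2$.*

The motion of the subspaces with $\tau$ is the double bracket flow of Brockett [15]. Its limit is a coordinate subspace, which corresponds to the leading term argument of [11], [16]. The approach to that limit can be delayed arbitrarily long. The lemmas instead give bounds that are uniform in $X$.

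*Algorithm:* Put $\epsilon=1/(208K^2\sqrt r)$, take $\Lambda$ and $\tau_j$ from Lemma II.1, and let $\tilde\eta=e^{4\Lambda B^2}\eta$. Let $\mathcal R$ apply $\mathcal R_t$ for each $t$ and assemble the resulting antidiagonals into a matrix, discarding the padding. For each $\tau\in\{\tau_0,\dots,\tau_{B-1}\}$, start from $Y=0$ and $\alpha=2K(\|b^\tau\|_2+\tilde\eta)$, and repeat:

1. Form $Z$ from $Y$ by keeping those of its $r$ largest singular values that exceed $8K\alpha$.
2. If $\alpha\le3K\tilde\eta$, record the candidate $Z^{-\tau}$ and stop.
3. Set $Y\leftarrow Z+\mathcal R(b^\tau-\mathcal A(Z))$ and $\alpha\leftarrow\alpha/2+K\tilde\eta$.

Return the candidate $X^\sharp$ with the smallest misfit $\|\mathcal A(X^\sharp)-b\|_2$.

### B. Jittered Sources

Combining Theorem I.1 with known results on sparse recovery gives guarantees that hold for all matrices at once.

**Theorem II.3.** *There is a polynomial time algorithm with the following guarantees. Each holds simultaneously for all $X$ of rank at most $r$ and all noise of norm at most $\eta$.*

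*(a) For $n$-balanced sources with $Cr\log^4n\le m\le n$, with probability at least $1-1/n$,*

$$\|X^\sharp-X\|_F\le\exp\big(C(rn/m)^2\log^9n\big)\,\eta.$$

*(b) Let $B\ge2$ and let $\sigma_1,\dots,\sigma_{m_0}$ be $B$-balanced, with $Cr\log^4B\le m_0\le B$. With probability at least $1-1/B$, for every $n=Bw$ the sources $(\sigma_j+i)/w$, $0\le i<w$, give*

$$\|X^\sharp-X\|_F\le B^{CB^2}\eta.$$

Part (b) repeats one jittered pattern along the survey, as in multicoset sampling [12]. To keep a fraction $p=m/n$ of the sources, one may take $B$ of order $(r/p)\log^4(2r/p)$. Thus any fixed fraction suffices for any fixed rank, with a stability constant independent of the size of the survey.

### C. Aliasing

We next characterize the source sets that work. This is cleanest on the whole line. Let $S\subset\mathbb R$ be uniformly separated.

Call $S$ *$(r,\sigma)$-stable* if there is a constant $K$ such that

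$$\iint|\mathbf F|^2\le K\sum_{s\in S}\int|\mathbf F(y+s,y)|^2dy$$

whenever $\mathbf F(x,y)=\sum_{j=1}^rf_j(x)g_j(y)$ and the $f_j,g_j\in L^2(\mathbb R)$ have spectrum in $[-\sigma,\sigma]$.

Call $S$ *$(r,\sigma)$-alias free* if there are $L$ and $K$ such that

$$\int_I|h|^2\le K\sum_{s\in S\cap I}|h(s)|^2$$

for all half-open intervals $I$ of length $L$ and all $h(s)=\sum_{j=1}^rc_j\mathbf e(\xi_js)$ with $\xi_j\in[-\sigma,\sigma]$.

**Theorem II.4.** *If $S$ is $(r,\sigma)$-alias free, then it is $(r,\sigma)$-stable. If it is $(r,\sigma)$-stable, then it is $(r,\sigma')$-alias free for every $\sigma'<\sigma$.*

The infinite dimensional class of rank $r$ wavefields therefore has the same critical bandwidth as sums of $r$ plane waves. For missing sources, this confirms the role of aliasing suggested in [13].

**Corollary II.5.** *Let $\ell>0$. The equispaced set $\ell\mathbb Z$ is not $(2,\sigma)$-stable for any $\sigma>1/(2\ell)$. For every $\rho>0$, its points can be moved by less than $\rho$ so that the resulting set is $(r,\sigma)$-stable for all $r$ and all $\sigma$.*

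## III. Extremal Examples

Exponential noise amplification cannot be avoided, and the filter cannot be omitted from (4).

**Theorem III.1.**

*(a) If $B\ge Cr$, there are an $(18r,w,3)$-scheme and a nonzero $X$ of rank at most $r$ with $\|\mathcal A(X)\|_2\le e^{-cB^2}\|X\|_F$.*

*(b) For any $m$ sources with $r\le m\le cn$, there is a nonzero $X$ of rank at most $r$ with $\|\mathcal A(X)\|_2\le e^{-crn/m}\|\mathcal A\|\,\|X\|_F$.*

*(c) For any $m\le cn$ sources, there is an $X$ of rank one such that every solution $W$ of (1) with exact data has $\|W\|_F\le C(m/n)\|X\|_F$.*

No algorithm can distinguish $X$ from zero at noise level $\|\mathcal A(X)\|_2$. So (a) shows that (3) is sharp up to the factor $\log(2rBK)$ in the exponent. The scheme in (a) has matrices $\Phi_t$ that vary with $t$ and does not come from sources. For sources, our lower bound is (b).

## IV. Conclusions

In the midpoint-offset geometry, coherence can be removed by a filter acting on the shot records. This gives stable and efficient recovery of all low rank matrices from a nearly minimal number of sources, a guarantee for nuclear norm minimization, and a characterization of stable source sets by aliasing.

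The results assume band-limited data and densely sampled receivers. The worst-case constants are large, and we make no claim about numerical performance. For sources, a gap remains between the exponent $rn/m$ in the lower bound and its square in the upper bound.

## V. Proofs

### A. Proof of Lemmas II.1 and II.2

We may assume $X\ne0$. Let the columns of $U$ be a basis of its column space. We identify real functions on $\{0,\dots,n-1\}$ with diagonal matrices. For such a function $\phi$, put

$$\Psi(\phi)=\tfrac12\log\det(U^*e^{2\phi}U),$$

and let $P$ be the orthogonal projection onto the range of $e^\phi U$. The derivative of $\Psi$ in direction $f$ is $\operatorname{tr}(fP)$. The derivative of $P$ in direction $g$ is $(I-P)gP+Pg(I-P)$. Since $P(k,k)=\sum_{k'}|P(k,k')|^2$, we obtain

$$D^2\Psi(\phi)[f,g]=\sum_{k,k'}|P(k,k')|^2\big(f(k)-f(k')\big)\big(g(k)-g(k')\big).\tag{5}$$

Up to a factor of two, this is the familiar covariance formula for a determinantal process. In particular, $\psi(\tau)=\Psi(\tau M)$ satisfies

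$$\psi'=\operatorname{tr}(MP)\in[0,rn],\qquad\psi''=2\|(I-P)MP\|_F^2.\tag{6}$$

The same statements hold for the column space of $X^*$.

*Proof of Lemma II.1.* Put $\delta=2\Lambda/w$, so that $\tau_j=j\delta$, and let

$$\Delta(\tau)=\psi(\tau+\delta)+\psi(\tau-\delta)-2\psi(\tau)\ge0.$$

The sum of $\Delta(\tau_j)$ over $0\le j<B$ telescopes, and by (6) it is at most $\delta rn\le2\Lambda rB$. Adding the corresponding sum for $X^*$, we find $\tau=\tau_j$ at which both second differences are at most $4\Lambda r$. We treat the column space, with projection $P$ at this $\tau$. The other side is identical.

Define the ramps $f_i(k)=\min\{w,\max\{0,k-iw\}\}$ for $0\le i<B$. They are nondecreasing and sum to $M$. By (5), $D^2\Psi[f,g]\ge0$ at every base point when $f$ and $g$ are both nondecreasing or both nonincreasing. Integrating this mixed derivative shows that increments of $\Psi$ are superadditive on such functions. Hence

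$$\Delta(\tau)\ge\sum_i\Delta_i,\qquad\Delta_i=\Psi(\tau M+\delta f_i)+\Psi(\tau M-\delta f_i)-2\Psi(\tau M).$$

We bound $\Delta_i$ from below by an exponential conjugation, as in [8]. Write $P=QQ^*$ with $Q^*Q=I$, and let $G_\pm=Q^*e^{\pm2\delta f_i}Q$. Then $\Delta_i=\frac12\log\det(G_+G_-)$. This is the logarithm of the product of the nonzero singular values of

$$E_i=e^{\delta f_i}Pe^{-\delta f_i}.$$

Since $E_i$ is idempotent, these singular values are all at least one. Thus $\Delta_i\ge\log\|E_i\|\ge0$.

Let $\Pi_i$, $\Pi_{<i}$ and $\Pi_{>i}$ project onto block $i$, the earlier blocks and the later blocks. The ramp $f_i$ equals $0$ on the earlier blocks and $w$ on the later ones, so

$$\|E_i\|\ge e^{2\Lambda}\|\Pi_{>i}P\Pi_{<i}\|.$$

Call block $i$ *crossed* if $\|\Pi_{>i}P\Pi_{<i}\|>e^{-\Lambda}$. A crossed block has $\Delta_i>\Lambda$, so there are at most $4r$ of them.

Call block $i$ *heavy* if $\|P\Pi_i\|^2>re^{-\Lambda}$. Suppose that more than $6r$ blocks are heavy. Then $2r+1$ of them are not crossed. Taking every other one gives $r+1$ heavy blocks, any two of which are separated by a block that is not crossed. In each, choose a unit vector $z_i$ with $\langle Pz_i,z_i\rangle>re^{-\Lambda}$. For distinct indices, $|\langle Pz_i,z_{i'}\rangle|\le e^{-\Lambda}$. The matrix of these inner products is strictly diagonally dominant of order $r+1$, which contradicts $\operatorname{rank}P\le r$.

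The union $A$ of the heavy blocks therefore contains at most $6r$ blocks, and

$$\|\Pi_{A^c}P\|^2\le\sum_{i\text{ not heavy}}\|P\Pi_i\|^2\le Bre^{-\Lambda}=\epsilon^2.\qquad\square$$

*Proof of Lemma II.2.* Let $P$ be either projection belonging to $X^\tau$, and put $\gamma(y)=a(y)^*Pa(y)$. The corresponding term in $\nu(X^\tau)$ is $\sup\gamma$, and $\gamma$ has mean $r$. With $R=(I-P)MP$,

$$|\gamma'|=2\pi|a^*(PM-MP)a|\le4\pi|a^*Ra|.$$

The singular value decomposition and Parseval's identity give $\int_0^1|a^*Ra|\le\|R\|_*\le\sqrt r\|R\|_F$. By (6),

$$\sup\gamma\le r+4\pi\sqrt{r\psi''(\tau)/2}.$$

If this exceeds $\nu\ge2r$, then $\psi''(\tau)>\nu^2/(32\pi^2r)$. Since $\int_{\mathbb R}\psi''\le rn$, Markov's inequality for each of the two projections completes the proof. $\square$

### B. Proof of Theorem I.1

We first derive a stability inequality. Definition 1 gives $\mathcal R_t(0)=0$. Taking $d=-\Phi_tz$ then shows that $\|z\|_2\le K\|\Phi_tz\|_2$ for every $18r$-band $z$.

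Suppose that $H$ is a matrix, $A$ is a union of at most $18r$ blocks, and $\|\Pi_{A^c}H\|_F\le\|H\|_F/(4K)$. Applying the last inequality to the antidiagonals of $\Pi_AH$ gives

$$\|H\|_F\le K\|\mathcal A(H)\|_2+2K\|\Pi_{A^c}H\|_F,\quad\text{so}\quad\|H\|_F\le2K\|\mathcal A(H)\|_2.\tag{7}$$

Now use Lemma II.1 with rank $2r$ and accuracy $1/(4K)$. The resulting logarithm is at most the $\Lambda$ of the algorithm, so the filter parameter satisfies $2n\tau\le4\Lambda B^2$. Applying (7) to the filtered matrix yields

$$\|H\|_F\le2Ke^{4\Lambda B^2}\|\mathcal A(H)\|_2\qquad\text{whenever }\operatorname{rank}H\le2r.\tag{8}$$

Next consider the run of the algorithm at the value $\tau$ that Lemma II.1 supplies for $X$, with its sets $A,A'$. The filtered noise has norm at most $\tilde\eta$. We claim that

$$\|Y-X^\tau\|_F\le\alpha\tag{9}$$

throughout this run. Initially this follows from (7).

Assume (9), and put $N=Y-X^\tau$ and $E=X^\tau-Z$. The $(r+1)$-th singular value of $Y$ is at most $\alpha$, so $\|Y-Z\|\le8K\alpha$. As $E$ has rank at most $2r$,

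$$\|E\|_F\le\sqrt{2r}\,(8K+1)\alpha\le13K\sqrt r\,\alpha.\tag{10}$$

Let $Z^+$ be the pseudoinverse of $Z$. Then $Z=YZ^+Y$ and $\|Z^+\|\le1/(8K\alpha)$. With the projections belonging to $X^\tau$, this gives

$$\|P_U^\perp EP_V^\perp\|_F=\|P_U^\perp NZ^+NP_V^\perp\|_F\le\frac{\alpha}{8K}.$$

Put $E'=\Pi_{A^c}E\Pi_{A'^c}$. From $E=P_UE+P_U^\perp EP_V+P_U^\perp EP_V^\perp$ and our choice of $\epsilon$,

$$\|E'\|_F\le2\epsilon\|E\|_F+\frac\alpha{8K}\le\frac\alpha{4K}.$$

The $t$-th antidiagonal of $E-E'$ is supported in $A\cup(t-A')$, which meets at most $6r+12r$ blocks. Apply Definition 1 to each antidiagonal, treating $E'$ as additional noise. We obtain

$$\|\mathcal R(b^\tau-\mathcal A(Z))-E\|_F\le2K\|E'\|_F+K\tilde\eta\le\alpha/2+K\tilde\eta.$$

Thus (9) is preserved.

In every run, $\alpha-2K\tilde\eta$ is halved at each step, and $\|b^\tau\|_2/\tilde\eta\le\|b\|_2/\eta$. So every run stops after $O(\log(2+\|b\|_2/\eta))$ steps.

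By (10), the run just analyzed produ a candidate within $39K^2\sqrt r\,\tilde\eta$ of $X$. Its misfit is at most $40K^2\sqrt r\,\tilde\eta$, and hence $\|\mathcal A(X^\sharp-X)\|_2\le41K^2\sqrt r\,\tilde\eta$. Every candidate has rank at most $r$, so (8) gives

$$\|X^\sharp-X\|_F\le82K^3\sqrt r\,e^{8\Lambda B^2}\eta.$$

Since $\Lambda\le C\log(2rBK)$, this is (3). $\square$

### C. Proof of Theorem I.2

Part (b) is Lemma II.2 with $\nu=m/(C_0\log^4n)$. For part (a), replace $X$ by $X^\tau$ and $\eta$ by $e^{2n\tau}\eta$, which reduces the claim to $\tau=0$. Write $\nu=\nu(X)$.

We use the golfing scheme of Gross [3], with row and column norms as in [18], and treat an entire shot record as one sample. We need the matrix Bernstein inequality [9] in the following form. Let $\xi$ be a random matrix with dimensions at most $n^2$, such that $\|\xi\|\le R$ and $\|\mathbb E\xi\xi^*\|,\|\mathbb E\xi^*\xi\|\le v$. With probability at least $1-n^{-20}$, the average of $m'$ independent copies differs from $\mathbb E\xi$ in operator norm by at most

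$$C\Big(\sqrt{v\log n/m'}+R\log n/m'\Big).\tag{11}$$

Define

$$\mathcal Q_sZ=\int_0^1\mathbf Z(y+s,y)\,\overline{a(y+s)}\,a(y)^*\,dy.$$

Then $\mathcal A^*\mathcal A=m^{-1}\sum_j\mathcal Q_{s_j}$, and balance gives $\mathbb E\mathcal Q_s=I$. Also $\|\mathcal A\|\le\|\Phi\|_F=\sqrt n$. Let $T$ be the range of the projection $\mathcal P_TZ=P_UZ+P_U^\perp ZP_V$.

*Injectivity on $T$.* For $Z\in T$,

$$|\mathbf Z(x,y)|\le\sqrt\nu\,\big(\|P_UZa(y)\|_2+\|a(x)^TP_U^\perp Z\|_2\big).$$

Squaring and integrating along a line gives $0\preceq\mathcal P_T\mathcal Q_s\mathcal P_T\preceq2\nu I$. By (11) with $R=v=2\nu$,

$$\|\mathcal A(Z)\|_2\ge\tfrac12\|Z\|_F\qquad(Z\in T).\tag{12}$$

*One golfing step.* Introduce the norm

$$\|Z\|_\diamond=\max\Big\{\|Z\|,\ \nu^{-1/2}\sup_y\|Za(y)\|_2,\ \nu^{-1/2}\sup_x\|a(x)^TZ\|_2\Big\}.$$

Fix $Z\in T$ with $\|Z\|_\diamond\le1$. The identity $Z=P_UZ+ZP_V-P_UZP_V$ shows that $|\mathbf Z|\le3\nu$. Balance gives

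$$\mathbb E|\mathbf Z(y+s,y)|^2=\|Za(y)\|_2^2\le\nu.$$

Let $\mathcal Q$ be the average of $\mathcal Q_s$ over $m'\ge C\nu\log^3n$ independent sources, and put $G=\mathcal QZ-Z$. For a unit vector $g$, Bessel's inequality gives

$$\|(\mathcal Q_sZ)g\|_2^2\le\int_0^1|\mathbf Z(y+s,y)|^2\,|a(y)^*g|^2dy.$$

The right side is at most $9\nu^2$ and has expectation at most $\nu$. The adjoint satisfies the same bounds, by exchanging $x$ and $y$. Hence (11) yields $\|G\|\le1/8$.

For fixed $y_0$, the Dirichlet kernel $y\mapsto a(y)^*a(y_0)$ has $L^1$ norm at most $C\log n$. The vector $\xi=P_U(\mathcal Q_sZ)a(y_0)$ satisfies

$$\|\xi\|_2\le\sqrt\nu\int_0^1|\mathbf Z(y+s,y)|\,|a(y)^*a(y_0)|\,dy.$$

So $\|\xi\|_2\le C\nu^{3/2}\log n$, and Cauchy–Schwarz gives $\mathbb E\|\xi\|_2^2\le C\nu^2\log^2n$. By (11), $\|P_UGa(y_0)\|_2\le\sqrt\nu/8$.

We impose this at $8n$ equispaced points $y_0$. Bernstein's inequality for trigonometric polynomials then gives $\sup_y\|P_UGa(y)\|_2\le\sqrt\nu/4$. Therefore

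$$\|(\mathcal P_TG)a(y)\|_2\le\sqrt\nu/4+\sqrt\nu\,\|G\|\le\sqrt\nu/2.$$

The bound in $x$ is symmetric, and $\|\mathcal P_TG\|\le2\|G\|$. We have shown that

$$\|G\|\le\tfrac18,\qquad\|\mathcal P_TG\|_\diamond\le\tfrac12.\tag{13}$$

*The certificate.* Take $J=\lceil\log_28n\rceil$ disjoint groups of $m'=\lfloor m/J\rfloor$ sources, with averages $\mathcal Q^{(i)}$. Let $Z_0$ be the partial isometry in the polar decomposition of $X$, so that $\|Z_0\|_\diamond\le1$. Set

$$Z_i=Z_{i-1}-\mathcal P_T\mathcal Q^{(i)}Z_{i-1},\qquad Y=\sum_{i=1}^J\mathcal Q^{(i)}Z_{i-1}.$$

Each $Z_{i-1}$ is independent of group $i$. By a union bound, (12) and all $J$ instances of (13) hold with probability at least $1-1/n$. Then $\|Z_i\|_\diamond\le2^{-i}$, and

$$\mathcal P_TY=Z_0-Z_J,\qquad\|Z_J\|_F\le\frac1{8\sqrt n},\qquad\|\mathcal P_T^\perp Y\|\le\frac14.$$

Moreover, for every matrix $H$,

$$|\langle Y,H\rangle|\le\frac m{m'}\sum_i\|\mathcal A(Z_{i-1})\|_2\|\mathcal A(H)\|_2\le4Jn\|\mathcal A(H)\|_2.$$

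*The error.* Put $H=W-X$, so that $\|\mathcal A(H)\|_2\le2\eta$. Minimality of $W$ and the subgradient inequality give $\operatorname{Re}\langle Z_0,H\rangle+\|\mathcal P_T^\perp H\|_*\le0$. Substituting $Z_0=Y-\mathcal P_T^\perp Y+Z_J$, we find

$$\tfrac34\|\mathcal P_T^\perp H\|_*\le8Jn\eta+\frac{\|\mathcal P_TH\|_F}{8\sqrt n}.$$

By (12), $\|\mathcal P_TH\|_F\le4\eta+2\sqrt n\|\mathcal P_T^\perp H\|_*$. Together these give $\|\mathcal P_T^\perp H\|_*\le17Jn\eta$, and so $\|H\|_F\le Cn^2\eta$. $\square$

### D. Proof of Theorem II.3

We use two known results.

- For $n$-balanced sources with $m\ge Cq\log^4n$, the restricted isometry constant of $\Phi$ of order $26q$ is less than $1/6$ with probability at least $1-1/n$. This is the Rudelson–Vershynin theorem for independent bounded rows that are isotropic on average [2, Chapter 13].
- Under that condition, $24q$ steps of orthogonal matching pursuit recover every $q$-sparse $z$ from $\Phi z+d$ with error at most $C\|d\|_2$ [17, Theorem 6.25].

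For (a), take $w=\lfloor cm/(r\log^4n)\rfloor\ge1$ and $q=18rw$. Dividing $\Phi$ and the data by $\sqrt n$ gives an $(18r,w,C\sqrt n)$-scheme with $B\le Crn\log^4n/m$. Now apply Theorem I.1.

For (b), write $k=\beta w+\rho$ with $0\le\beta<B$ and $0\le\rho<w$. The entry of $\Phi z$ at the source $(\sigma_j+i)/w$ is

$$\frac1{\sqrt w}\sum_\rho\mathbf e\Big(\frac{\rho(\sigma_j+i)}w\Big)\cdot\frac1{\sqrt{m_0}}\sum_\beta z(\beta w+\rho)\,\mathbf e(\beta\sigma_j).$$

Up to a unitary map of the data, $\Phi$ is thus a direct sum of $w$ copies of the $m_0\times B$ source matrix of the $\sigma_j$. If $z$ is $18r$-band, each copy acts on an $18r$-sparse vector. Decoding the copies separately gives an $(18r,w,C\sqrt B)$-scheme, and Theorem I.1 applies again. $\square$

### E. Proof of Theorem II.4 and Corollary II.5

In this subsection, constants may depend on $S$, $r$ and the bandwidths.

*Proof of Theorem II.4.* Suppose that $S$ is alias free. Define $\mathbf F^\tau$ by multiplying $\hat{\mathbf F}(\xi,\zeta)$ by $e^{\tau(\xi+\zeta)}$. This acts on each shot record as the Fourier multiplier $e^{\tau t}$, where $|t|\le2\sigma$. Both sides of the stability inequality therefore change by factors between $e^{-4\sigma\tau}$ and $e^{4\sigma\tau}$.

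Let $M$ be multiplication by $\xi$ on $L^2[-\sigma,\sigma]$, and let $P$ project onto the span of the functions $e^{\tau M}\hat f_j$. The identities in (6) remain valid, now with $|\psi'|\le r\sigma$. Given $\epsilon>0$, there is thus a $\tau\in[0,r\sigma/\epsilon^2]$ with $\|(I-P)MP\|_F\le\epsilon$.

Choose an orthonormal eigenbasis $\hat u_j$ of $PMP$ in the range of $P$. Its eigenvalues $\xi_j$ lie in $[-\sigma,\sigma]$. Writing $u_j(x)=\mathbf e(\xi_jx)v_j(x)$, we have

$$\sum_j\|v_j'\|_2^2=4\pi^2\sum_j\|(M-\xi_j)\hat u_j\|_2^2\le4\pi^2\epsilon^2.$$

Let $f=\sum_jc_ju_j$, and partition the line into intervals $I$ of length $L$. On each $I$, replace every $v_j$ by its value at the left endpoint. This produces a sum $h_I$ of at most $r$ exponentials, and Cauchy–Schwarz gives

$$\sum_I\sup_I|f-h_I|^2\le4\pi^2L\epsilon^2\|f\|_2^2.$$

Every translate of $S$ is alias free with the same constants. If an interval of length $L$ contains at most $N_0$ points of $S$, it follows that for every $y$,

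$$\|f\|_2^2\le4K\sum_{s\in S}|f(y+s)|^2+(4KN_0+2L)\,4\pi^2L\epsilon^2\|f\|_2^2.$$

Fix $\epsilon$, independently of $\mathbf F$, so that the last term is at most $\frac12\|f\|_2^2$. Apply this to $f=\mathbf F^\tau(\cdot,y)$, integrate in $y$, and undo the filter. This proves stability.

Conversely, suppose that $S$ is stable. Let $h$ be a sum of $r$ exponentials with frequencies in $[-\sigma',\sigma']$. Fix a nonzero Schwartz function $g$ with spectrum in $[\sigma'-\sigma,\sigma-\sigma']$. Stability, applied to $h(x-y)g(x-x_0)g(y)$, gives

$$\int|h(s)|^2\omega(s-x_0)\,ds\le C\sum_{s\in S}|h(s)|^2\omega(s-x_0).\tag{14}$$

Here $\omega(s)=\int|g(y+s)g(y)|^2dy$ is continuous, positive and rapidly decreasing.

The Turán–Nazarov inequality [5] states that $\sup_I|h|\le(C|I|/|E|)^{r-1}\sup_E|h|$ for every measurable subset $E$ of an interval $I$. It implies

$$|h(s)|^2\le C(1+|s-x_0|)^{2r}\int_{x_0}^{x_0+1}|h|^2.\tag{15}$$

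For $L$ large, uniformly in $h$ and $x_0$, the terms of (14) with $|s-x_0|\ge L/2$ can therefore be absorbed into the left side. The remaining terms bound $\int_{x_0}^{x_0+1}|h|^2$. By (15), they bound the integral over $[x_0-L/2,x_0+L/2)$. $\square$

*Proof of Corollary II.5.* The first statement follows from Theorem II.4, since $\sin(\pi s/\ell)$ vanishes on $\ell\mathbb Z$.

For the second, Olevskii and Ulanovskii [1] construct arbitrarily small perturbations $S$ of $\ell\mathbb Z$ with the following property. For every compact $\Sigma$ of measure less than $1/\ell$, all $f\in L^2$ with spectrum in $\Sigma$ satisfy $\|f\|_2^2\le C_\Sigma\sum_S|f(s)|^2$.

Fix $r$, $\sigma$ and $0<\gamma<1/(3r\ell)$. Choose a Schwartz function $g$ with spectrum in $(-\gamma,\gamma)$ and no zero in $[0,1]$. For any $h$ in the definition of alias free, the spectrum of $h(s)g(s-x_0)$ lies in a union of at most $3r$ intervals $[j\gamma,(j+1)\gamma]$. Only finitely many such unions occur. Thus (14) holds with $\omega=|g|^2$, and the argument following it shows that $S$ is $(r,\sigma)$-alias free. Theorem II.4 completes the proof. $\square$

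### F. Proof of Theorem III.1

*(a)* Put $L=2000w$. As $B\ge Cr$, we may choose $c_1,\dots,c_r$ in $[0.4n,0.6n]$ with spacing $L$, and we may assume $L\le n/10$. The matrix

$$X(k,\ell)=\sum_{j=1}^re^{-(k-c_j)^2/L^2}\,e^{-(\ell-n+c_j)^2/L^2}$$

has rank at most $r$. Apart from padding, its antidiagonals are

$$X_{n+u}(k)=e^{-u^2/(2L^2)}\gamma(k-u/2),\qquad\gamma(x)=\sum_je^{-2(x-c_j)^2/L^2}.$$

We have $\gamma\le3$ everywhere, and $\gamma\ge e^{-1/2}$ on an interval of length $rL$. For $|u|\le n/4$, the shifted interval avoids the padding. Hence $\|X_{n+u}\|_2^2\le CrLe^{-u^2/L^2}$ for all $u$, while $\|X_{n+u}\|_2^2\ge e^{-1}rLe^{-u^2/L^2}$ for $|u|\le n/4$. In the latter range, any $36rw$ coordinates carry at most half of $\|X_{n+u}\|_2^2$.

For $|t-n|\le n/4$, let $\Phi_t$ be the orthogonal projection onto $X_t^\perp$. For the other $t$, let $\Phi_t=I$. Then $\|\Phi_tz\|_2\ge\|z\|_2/\sqrt2$ for all $36r$-band $z$. Least squares over $18r$-band vectors is therefore a decoder with $K=3$. Finally,

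$$\frac{\|\mathcal A(X)\|_2^2}{\|X\|_F^2}\le C\,\frac{\sum_{|u|>n/4}e^{-u^2/L^2}}{\sum_{|u|\le n/4}e^{-u^2/L^2}}\le e^{-cB^2}.$$

For (b) and (c) we construct wavefields with frequencies of modulus less than $n/2$. A modulation then moves these into $\{0,\dots,n-1\}$. Let $F_p$ be the Dirichlet kernel of degree $p$, normalized by $F_p(0)=1$. For $|x|\le1/2$,

$$|F_p(x)|\le\min\Big\{1,\frac1{2(2p+1)|x|}\Big\},\qquad\text{and}\qquad\|F_p\|_2^2=\frac1{2p+1}.$$

*(b)* By averaging, some arc $I$ of length $\lambda=r/(2m)$ contains at most $\lfloor r/2\rfloor\le r-1$ sources. Put $p=\lceil2/\lambda\rceil\le5m/r$ and

$$h(s)=\prod_{s_j\in I}\sin\big(2\pi p(s-s_j)\big).$$

This function has at most $r$ frequencies, has degree at most $3m$, and satisfies $|h|\le1$. The mean of $\log|h|$ over an arc of length $1/p$ is at least $-r\log2$. So $|h(x_0)|\ge2^{-r}$ at some $x_0$ in the middle half of $I$.

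Put $N=\lfloor n/(16p)\rfloor$ and define

$$\mathbf G(x,y)=F_{2p}(x-x_0)^NF_{2p}(y)^N,\qquad\mathbf X(x,y)=h(x-y)\,\mathbf G(x,y)^2.$$

Then $X$ has rank at most $r$, and its degree is at most $n/4+3m$.

The wavefield $\mathbf X$ vanishes on the lines of the sources in $I$. On any other source line, either $x-x_0$ or $y$ is at distance at least $\lambda/8$ from the integers, so $|\mathbf X|\le2^{-N}|\mathbf G|$. Therefore

$$\|\mathcal A(X)\|_2\le2^{-N}\|\mathcal A\|\,\|G\|_F\le\frac{2^{-N}\|\mathcal A\|}{4p},\qquad\|X\|_F\ge\frac{|\mathbf X(x_0,0)|}n\ge\frac{2^{-r}}n.$$

The ratio is at most $8N2^{r-N}\|\mathcal A\|$. Since $N\ge rn/(80m)-1$ and $m\le cn$, the claim follows.

*(c)* Let $h$ be the multiple of $\prod_j\sin^2\pi(s-s_j)$ with $\max h=h(x_0)=1$. It has degree $m$, so Bernstein's inequality gives $|1-h(x_0+u)|\le2\pi m|u|$. With $g=F_{\lfloor n/12\rfloor}^3$, define

$$\mathbf X(x,y)=g(x-x_0)g(y),\qquad\mathbf Z(x,y)=\big(1-h(x-y)\big)\mathbf X(x,y).$$

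Then $X$ has rank one, $\mathcal A(Z)=\mathcal A(X)$, and $n\|X\|_F\ge1$.

The samples of $\mathbf Z$ at the points $(x_0+k/n,\ell/n)$, with $-n/2<k,\ell\le n/2$, form a matrix of nuclear norm $n\|Z\|_*$. Bounding that norm by the sum of the absolute values of the entries gives

$$n\|Z\|_*\le\frac{Cm}n\sum_{k,\ell}\frac{|k|+|\ell|}{(1+|k|)^3(1+|\ell|)^3}\le\frac{Cm}n.$$

Every solution $W$ of (1) with exact data therefore satisfies $\|W\|_F\le\|Z\|_*\le C(m/n)\|X\|_F$. $\square$
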